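# Robust estimation for Tweedie regression without estimating the dispersion: the gamma model is the boundary case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deviance-based M-estimates of Bianco, García Ben and Yohai for log-gamma regression are Fisher-consistent for all values of the shape parameter at once. We ask which Tweedie models, with variance $\phi\mu^p$ and known $p\ge1$, admit robust estimates of this kind. We prove that a bounded estimating function not involving $\phi$, whose expectation vanishes at the true mean and nowhere else for every $\phi$, exists if and only if $p\ge2$. For $p\ge2$ it is obtained by modifying Huber's score near the origin, provided the truncation point is large enough. The resulting regression estimates have a bounded loss and a positive asymptotic breakdown point. They remain consistent when each observation has its own random, unobserved dispersion. For constant dispersion and bounded covariates, their efficiency can be made arbitrarily close to one.

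## 1 Introduction

In a generalized linear model, the maximum likelihood estimate of the regression parameter does not involve the dispersion. It stays consistent when the dispersion changes from one observation to another.

Robust estimates usually give up this property. Those of Künsch, Stefanski and Carroll (1989), Cantoni and Ronchetti (2001) and Valdora and Yohai (2026) contain a correction computed from the whole distribution of the response. A dispersion parameter must then be known, or be estimated as in Amiguet, Marazzi, Valdora and Yohai (2017).

Gamma regression is an exception. Bianco, García Ben and Yohai (2003), following Lenth and Green (1987), showed that a bounded increasing function of the deviance is a Fisher-consistent loss, whatever the tuning constant and the shape. Kobayashi and Watanabe (2024) proved that deviance-weighted equations are also unbiased for inverse Gaussian responses. Together with the normal, these are the only exponential families for which they report this property.

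The argument behind these results does not extend further. Unbiasedness for all weights of the deviance is the moment condition that makes the two-sided likelihood ratio test uniformly most powerful unbiased. Bar-Lev, Bshouty and Letac (2002) showed, under regularity conditions, that no other continuous natural exponential family satisfies it.

In this paper we drop the deviance and ask whether any bounded estimating function can identify the mean for all dispersions. We answer this question for the Tweedie models with $p\ge1$. If $p<2$, every estimating function that has the true mean as its only population root must grow at least linearly along some sequence. This range includes the compound Poisson models used in insurance. If $p\ge2$, there are bounded solutions. To our knowledge, only the cases $p=2$ and $p=3$ were known.

Section 2 describes the models. Section 3 contains the results on existence and non-existence. In Section 4 we define the regression M-estimates and study their consistency, breakdown point and efficiency. The main construction is carried out in the Appendix.

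## 2 Tweedie regression models

For $p\ge1$, let $Tw_p(\mu,\phi)$ be the Tweedie distribution with mean $\mu>0$ and variance $\phi\mu^p$; see Chapter 4 of Jørgensen (1997). For fixed $\phi$ these distributions form a natural exponential family. If $y\sim Tw_p(\mu,\phi)$, then $y/\mu\sim Tw_p(1,\phi\mu^{p-2})$.

When $p=1$, $y/\phi$ is Poisson. The values $p=2$ and $p=3$ give the gamma and inverse Gaussian distributions. For $p>1$, let $z_\lambda$ have mean one and dispersion $1/((p-1)\lambda)$. If $p\ne2$,

$$Ee^{-sz_\lambda}=\exp\left\{-\frac\lambda b\left[\left(1+\frac s\lambda\right)^b-1\right]\right\},\qquad b=\frac{p-2}{p-1}.\tag{2.1}$$

We look for functions $\Psi(y,\mu)$, Borel in $y\ge0$, that share the following property with the likelihood score $y-\mu$.

**U.** For all $\mu_0,\mu,\phi>0$, we have $E_{\mu_0,\phi}\Psi(y,\mu)=0$ if and only if $\mu=\mu_0$.

We call a Borel function $\psi$ *dispersion-free* if $E\psi(z)=0$ for $z\sim Tw_p(1,\phi)$ and all $\phi>0$.

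The regression model will be the following.

**A1.** The vectors $(\mathbf x_i,\phi_i,y_i)$ are i.i.d. Given $(\mathbf x,\phi)$, the response has distribution $Tw_p(\mu_0,\phi)$, where $\log\mu_0=\mathbf x'\beta_0$. Moreover, $P(\mathbf x'\theta=0)<1$ for all $\theta\ne0$.

The $\phi_i$ are not observed, and they may depend on the covariates in any way.

## 3 Dispersion-free scores

THEOREM 1. *(a) Let $1\le p<2$. If $\Psi$ satisfies U and each $\Psi(\cdot,\mu)$ is bounded on bounded sets, then for every $\mu$*

$$\limsup_{y\to\infty}|\Psi(y,\mu)|/y>0.$$

*(b) Let $p\ge2$. Then there is a bounded continuous $\Psi$ satisfying U.*

### 3.1 The case $p<2$

LEMMA 1. *Let $1\le p<2$, and let $\psi$ be dispersion-free, bounded on bounded sets and $o(y)$ at infinity. Then $\psi(0)=0$. If $p=1$, then $\psi\equiv0$. If $1<p<2$ and $(y-1)\psi(y)\ge0$ a.e., then $\psi=0$ a.e.*

Proof. For each $\delta>0$ we have $|\psi(y)|\le C_\delta+\delta y$, and hence

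$$|\psi(0)|P(z=0)\le C_\delta P(z>0)+\delta.$$

Since $P(z=0)\to1$ as $\phi\to\infty$, we get $\psi(0)=0$.

Let $p=1$. The hypothesis becomes

$$\psi(\phi)=-\sum_{k\ge2}\psi(k\phi)\phi^{1-k}/k!.$$

Thus $L=\sup_{y\ge2}|\psi(y)|/y$ satisfies $L\le(e^{1/2}-1)L$, and $L=0$. By the same identity, if $\psi$ vanishes on $[c,\infty)$, it vanishes on $[c/2,\infty)$. Therefore $\psi\equiv0$.

Let $1<p<2$ and $a=-b>0$. By (2.1), $z_\lambda$ is a Poisson sum of gamma variables. Its density on $y>0$ is

$$f_\lambda(y)=\frac{e^{-\lambda/a-\lambda y}}{y}\,\Pi(\lambda^{1+a}y^a),\qquad \Pi(\zeta)=\sum_{k\ge1}c_k\zeta^k,\quad c_k=\frac1{a^kk!\,\Gamma(ka)}.$$

Let $N(\zeta)=\zeta\Pi'(\zeta)/\Pi(\zeta)-1$. This is the mean of $k-1$ when $k$ has probabilities proportional to $c_k\zeta^k$. Stirling's formula gives $(k-1)^{1+a}c_k\le Cc_{k-1}$ for $k\ge2$, so that $E(k-1)^{1+a}\le C\zeta$. Using that $k$ is an integer, and Jensen's inequality, we obtain

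$$0\le N(\zeta)\le C\min(\zeta,\zeta^{1/(1+a)}).\tag{3.1}$$

Integrating $N(\zeta)/\zeta$ gives

$$\Pi(\zeta)\le C\zeta\exp(C\zeta^{1/(1+a)}).\tag{3.2}$$

We may therefore differentiate $\int\psi f_\lambda=0$ with respect to $\lambda$. Terms of $\partial_\lambda\log f_\lambda$ that do not depend on $y$ contribute zero. Hence

$$\int_0^\infty\psi(y)\,[\,y-1-e_\lambda(y)+e_\lambda(1)\,]\,f_\lambda(y)\,dy=0,\tag{3.3}$$

where $e_\lambda(y)=(1+a)N(\lambda^{1+a}y^a)/\lambda$.

By (3.1), $N(\zeta)\le C\zeta^{\min(1,1/a)}$, so $e_\lambda(y)\le C\lambda^{\min(a,1/a)}(1+y)$. Since $N$ is smooth at zero, $e_\lambda'=O(\lambda^a)$ on $[1/2,2]$ as $\lambda\to0$. For small $\lambda$, the bracket in (3.3) thus has the strict sign of $y-1$. The integrand is then non-negative, and $\psi=0$ a.e. ∎

Proof of Theorem 1(a). Suppose that $\psi(z)=\Psi(\mu z,\mu)$ is $o(z)$ for some $\mu$. By U, $\psi$ is dispersion-free. If $p=1$, Lemma 1 gives $\psi\equiv0$, which contradicts U.

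Let $1<p<2$. The function $(r,\lambda)\mapsto E\psi(rz_\lambda)$ is continuous by (3.2). By U, it has constant sign on each of the connected sets $\{r<1\}$ and $\{r>1\}$.

For $0<u<v$, the function $z\mapsto\int_u^v\psi(rz)\,dr$ is continuous at 1 and is $O(1+z)$. Since $z_\lambda\to1$ in $L^2$ as $\lambda\to\infty$,

$$\int_u^vE\psi(rz_\lambda)\,dr\longrightarrow\int_u^v\psi(r)\,dr.$$

Thus $\psi$ has constant sign a.e. on each side of 1. If the two signs agree, $\psi(0)=0$ and $E\psi(z_\lambda)=0$ imply that $\psi=0$ a.e. If they differ, Lemma 1 applied to $\pm\psi$ gives the same conclusion. This contradicts U. ∎

For $1<p<2$, (3.2) also shows that $E\psi(z_\lambda)$ is analytic on $\operatorname{Re}\lambda>0$. In this range, Lemma 1 therefore needs unbiasedness only on an open interval of dispersions. We do not decide whether, for $1<p<2$, there are bounded unbiased equations that have additional population roots.

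### 3.2 The case $p\ge2$

The function $d(y)=\int_1^y(1-u^{1-p})\,du$ is proportional to the deviance at $\mu=1$. For $y\neq1$, let $y^*$ be the point on the other side of 1 with $d(y^*)=d(y)$.

The next Theorem shows that the right half of the score of Huber (1964) has exactly one bounded dispersion-free completion.

THEOREM 2. *Let $p\ge2$.*

*(a) For each $T>1$ there is a bounded dispersion-free function $\psi_T$, unique up to null sets, such that*

$$\psi_T(y)=\min(y,T)-1\quad\text{for }y\ge1.$$

*It can be taken continuous on $[0,\infty)$. Then $\psi_T(y)=y-1$ on $[T^*,T]$, and $\psi_T(0)=0$.*

*(b) There are $T_0>1$ and $C$, depending only on $p$, such that for $T\ge T_0$*

$$0<\frac{\psi_T(y)}{y-1}\le C\qquad(y>0,\ y\ne1).\tag{3.4}$$

For $p=2$ and $p=3$ this follows from the known deviance argument. In both cases the density of $z_\lambda$ satisfies

$$(y-1)f_\lambda(y)=c_\lambda\, d'(y)\,\ell(d(y))\,e^{-\lambda d(y)},$$

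with $\ell=1$ and $\ell(d)=(d+4)^{-1/2}$, respectively. By uniqueness of Laplace transforms, a bounded $\psi$ is dispersion-free exactly when $\psi(y)/(y-1)$ takes the same value at $y$ and $y^*$ a.e. Hence

$$\psi_T(y)=(y-1)\min\left\{1,\frac{T-1}{y^*-1}\right\},\qquad0<y<1,$$

and any $T_0>1$ will do.

For the other values of $p$, the Theorem is proved in the Appendix. There $\psi_T$ is given by a uniformly convergent series, but $T_0$ is not made explicit.

The return of $\psi_T$ to zero at the origin is forced by the model. Indeed, $z_\lambda\to0$ in probability as $\lambda\to0$, so a bounded dispersion-free function can have no other limit there.

Proof of Theorem 1(b). Take $\Psi(y,\mu)=\psi_T(y/\mu)$ with $T\ge T_0$. Let $L$ be the likelihood ratio of $Tw_p(\mu_0,\phi)$ to $Tw_p(\mu,\phi)$. Since $\psi_T$ is dispersion-free,

$$E_{\mu_0,\phi}\psi_T(y/\mu)=E_{\mu,\phi}\{\psi_T(y/\mu)[L(y)-L(\mu)]\}.\tag{3.5}$$

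The function $L$ is strictly increasing if $\mu_0>\mu$ and strictly decreasing if $\mu_0<\mu$. By (3.4), the expectation (3.5) has the strict sign of $\mu_0-\mu$. ∎

## 4 M-estimates

Throughout this Section, $p\ge2$ and $T\ge T_0$. We use a weight for the linear predictor that satisfies:

**A2.** The function $w$ is positive, continuous, bounded and integrable on the real line.

Define

$$\rho(y,u)=\int_u^{\log y}\psi_T(ye^{-v})w(v)\,dv,\qquad \widehat\beta_n=\arg\min_\beta\sum_{i=1}^n\rho(y_i,\mathbf x_i'\beta).$$

The loss vanishes at $u=\log y$ and increases as $u$ moves away from this point. It is bounded by $\bar\rho=\|\psi_T\|_\infty\int w$. Put $R(\beta)=E\rho(y,\mathbf x'\beta)$.

THEOREM 3. *Assume A1 and A2. Then $R$ is strictly increasing along every ray starting at $\beta_0$. Almost surely, $\widehat\beta_n$ exists for all large $n$ and converges to $\beta_0$.*

Proof. Let $M(\Delta,\sigma^2)=E\psi_T(e^\Delta z)$, where $z\sim Tw_p(1,\sigma^2)$. By (3.5), $M$ has the sign of $\Delta$. With $\sigma^2=\phi\mu_0^{p-2}$, we have

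$$R(\beta)-R(\beta_0)=E\int_{\mathbf x'\beta}^{\mathbf x'\beta_0}M(\mathbf x'\beta_0-v,\sigma^2)w(v)\,dv.$$

This proves the first assertion. Since $R$ is continuous, it follows that for each $r>0$

$$R_r=\inf_{\|\beta-\beta_0\|\ge r}R(\beta)-R(\beta_0)>0.\tag{4.1}$$

Up to a bounded term that does not depend on $\beta$, the loss equals

$$\int I(\mathbf x'\beta<v)\,\psi_T(ye^{-v})\,w(v)\,dv.$$

For each $v$, the law of large numbers holds for the integrand uniformly in $\beta$, because half-spaces form a Vapnik–Chervonenkis class. By Fubini's Theorem and dominated convergence, the average loss converges a.s. to $R$, uniformly in $\beta$. The result follows from (4.1). ∎

### 4.1 Breakdown point

Replace a fraction $\varepsilon$ of the distribution of $(\mathbf x,y)$ by an arbitrary distribution with $y>0$, which may contain leverage points. If $\|\beta-\beta_0\|\ge r$, the expected loss at $\beta$ exceeds that at $\beta_0$ by at least $(1-\varepsilon)R_r-\varepsilon\bar\rho$. Hence the asymptotic bias is smaller than $r$ whenever

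$$\varepsilon<R_r/(\bar\rho+R_r).$$

The asymptotic breakdown point is therefore positive, and the maximum bias tends to zero with $\varepsilon$. We do not claim that the breakdown point is close to 0.5.

### 4.2 Asymptotic Distribution

THEOREM 4. *Assume A1, A2 and $E\|\mathbf x\|^2<\infty$. Put $z=y/\mu_0$ and $\sigma^2=\phi\mu_0^{p-2}$. Then*

$$\sqrt n(\widehat\beta_n-\beta_0)\longrightarrow^DN(0,A^{-1}BA^{-1}),$$

*where*

$$A=E\left[w(\mathbf x'\beta_0)\frac{\psi_T(z)(z-1)}{\sigma^2}\mathbf{xx}'\right],\qquad B=E\left[w^2(\mathbf x'\beta_0)\psi_T^2(z)\mathbf{xx}'\right].$$

The proof is in the Appendix. No moment condition on $\phi$ is required.

### 4.3 Asymptotic Efficiency

Suppose that $\phi$ is constant and $\mathbf x$ is bounded. Choose $w(u)=e^{(2-p)u}$ on a bounded interval containing the support of $\mathbf x'\beta_0$, and put $J=E(\mu_0^{2-p}\mathbf{xx}')$.

As $T\to\infty$, we have $\psi_T(z)\to z-1$ for each $z>0$. By (3.4) and dominated convergence, $A\to J$ and $B\to\phi J$. Therefore

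$$A^{-1}BA^{-1}\longrightarrow\phi J^{-1},$$

which is the asymptotic covariance of the maximum likelihood estimate. At a given model, the efficiency is thus as close to one as we wish for large $T$.

## 5 Appendix

We prove Theorem 2 for $p>2$, $p\ne3$. The plan is to write unbiasedness for all $\lambda$ as a Volterra equation for the left half of $\psi_T$. We then find the leading term of its solution, whose sign is explicit.

Put

$$\gamma=p-2,\quad m=\min(1,1/\gamma),\quad\kappa=2(1-b)=\frac2{1+\gamma},\quad\nu=\min(\kappa,1+\gamma).$$

Here $b=\gamma/(1+\gamma)$. The number $\kappa$ lies strictly between 1 and $1/\gamma$, so $\nu>m$. Also put

$$\xi(y)=y^{-\gamma}/\gamma,\qquad s(y)=y+\xi(y)=d(y)+1/b,\qquad q(v)=v^\gamma(1-v).$$

Unless otherwise stated, constants $C$ depend only on $p$.

On $(0,1)$, $q$ has a non-degenerate maximum $c=b^\gamma(1-b)$ at $v=b$. Let $Q=q(U)/c$, where $U$ is uniform on $(0,1)$. On $(0,1)$, the density of $Q$ is at most $Cr^{m-1}(1-r)^{-1/2}$, and

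$$P(Q\le r)\ge r^m/C.\tag{5.1}$$

We use the following representation of Kanter (1975). If $Ee^{-uS}=e^{-u^b}$ for $u\ge0$, then $S^{-\gamma}$ is distributed as $W/(cK)$. Here $W$ is standard exponential, $K=k(\Theta)$ with $\Theta$ independent of $W$ and uniform on $(0,\pi)$, and

$$k(\theta)=\frac{\sin^\gamma(b\theta)\,\sin((1-b)\theta)}{c\,\sin^{1+\gamma}\theta}.$$

Since $ES^{-r}=\Gamma(1+r/b)/\Gamma(1+r)$, this gives the known formula (see Demni, 2010)

$$EK^{-r}=\frac{c^r\,\Gamma(1+(1+\gamma)r)}{\Gamma(1+r)\Gamma(1+\gamma r)},\qquad r\ge0.\tag{5.2}$$

Let $H(t)/t$ be the density of $K$, and define

$$\mathcal K\psi(t)=\gamma\int_0^t\psi(y)\,H\!\left(\frac{t-y}{\xi(y)}\right)\frac{dy}y.$$

LEMMA 2. *(a) We have $H(t)=0$ for $t\le1$, and $H(t)=(t-1)^{-1/2}G(t-1)$ for $t>1$, where $G$ is smooth on $[0,\infty)$.*

*(b) For large $t$, $H(t)$ is a convergent power series in $t^{b-1}$. Its leading term is $ht^{b-1}$, where $h=\gamma^{-b}\sin(\pi b)/\pi$.*

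*(c) If $E|\psi(z_\lambda)|<\infty$, then*

$$E\psi(z_\lambda)=\lambda e^{\lambda/b}\int_0^\infty e^{-\lambda t}\,\mathcal K\psi(t)\,dt.$$

Proof. Write $\log(\sin\theta/\theta)=-\sum_{j\ge1}a_j\theta^{2j}$, where $a_j>0$. Then

$$\log k(\theta)=\sum_{j\ge1}a_j[1+\gamma-\gamma b^{2j}-(1-b)^{2j}]\,\theta^{2j}$$

has positive coefficients. So $k$ increases from 1 to $\infty$, and its inverse $\theta(t)$ is $\sqrt{t-1}$ times a smooth function on $[1,\infty)$. Since $H(t)=t\theta'(t)/\pi$, we get (a).

At $\theta=\pi$, the function $(ck(\theta))^{b-1}$ is analytic, vanishes and has derivative $-1/\sin(\pi b)$. Inverting it gives (b).

For (c), let $Y=(\lambda^{1-b}/b)^{1/b}S$. By (2.1),

$$E\psi(z_\lambda)=e^{\lambda/b}E[\psi(Y)e^{-\lambda Y}].$$

The variable $\xi(Y)$ is distributed as $W/(\lambda K)$, whose density at $\xi$ is $\lambda\int H(\tau)e^{-\lambda\xi\tau}d\tau$. Substitute $t=y+\xi\tau$ and use $|d\xi|/\xi=\gamma\,dy/y$. ∎

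We next invert the convolution $H*g(t)=\int g(s)H(t/s)\,ds/s$. Define

$$Df(t)=tf'(t)+(1-b)f(t),\qquad\mathcal Rf(s)=\frac{E[(Df)(sQ)]}{1-b},$$

and let $\omega(\tau)=(\tau-1)^{-1/2}\tau^{1/2-\nu}I(\tau>1)$.

LEMMA 3. *Let $f$ be locally absolutely continuous and $g$ locally integrable, both vanishing near zero.*

*(a) We have $H*\mathcal Rf=f$ a.e. Moreover, $H*g=0$ a.e. implies $g=0$ a.e.*

*(b) If $|Df(t)|\le\omega(t/s_0)$ a.e., then $|\mathcal Rf(s)|\le C(s_0/s)^mI(s>s_0)$.*

Proof. The beta integral and (5.2) give $E(Q/K)^r=(1-b)/(1-b+r)$ for independent $Q$ and $K$. Thus $K/Q$ has a Pareto distribution, that is,

$$EH(tQ)=(1-b)t^{b-1}I(t>1)\quad\text{a.e.}$$

Consequently

$$H*\mathcal Rf(t)=\int_0^tDf(s)(t/s)^{b-1}\frac{ds}s=f(t).$$

In the same way, $E[(H*g)(tQ)]=(1-b)t^{b-1}\int_0^tg(s)s^{-b}ds$. This proves (a).

For (b), put $\sigma=s/s_0$. If $\sigma\le1$ there is nothing to prove. Otherwise,

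$$E\omega(\sigma Q)\le C\sigma^{-m}\int_1^\sigma\omega(\tau)\tau^{m-1}(1-\tau/\sigma)^{-1/2}d\tau.$$

For $\sigma\le4$, the integral is at most $C\int_1^\sigma[(\tau-1)(\sigma-\tau)]^{-1/2}d\tau=C\pi$. For $\sigma>4$, the part $\tau<\sigma/2$ is bounded because $\nu>m$, and the remaining part is $O(\sigma^{m-\nu})$. ∎

The next Lemma treats $r_T(y)=(y-T)_+$, the part removed from the likelihood score. Let $X\sim\mathrm{Beta}(2-b,b)$ be independent of $Q$, and put $\delta=\min(1,\gamma)$.

LEMMA 4. *For $T>1$, $\mathcal Kr_T$ is locally absolutely continuous. The function $F_T=\mathcal R\mathcal Kr_T$ is bounded and continuous, and it vanishes for $s\le s(T)$. For $s>T$,*

$$|F_T(s)-P(XQ>T/s)|\le CT^{-\delta}(T/s)^m.$$

*Here $C$ may depend on $T$, but one constant serves for all $T\ge2/b$.*

Proof. Since $s(y)$ increases for $y>1$, we have $\mathcal Kr_T(t)=0$ for $t\le s(T)$. For $\tau>0$ write $H(\tau)=h\tau^{b-1}+H_1(\tau)$, and split $\mathcal K=\mathcal K_0+\mathcal K_1$ accordingly.

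*The leading term.* For $t>T$, we have $\mathcal K_0r_T(t)=\Phi(T/t)\sin(\pi b)/\pi$, where

$$\Phi(u)=\int_u^1(v-u)v^{-1-b}(1-v)^{b-1}dv,\qquad\Phi'(u)=-\frac1b\left(\frac{1-u}u\right)^b.$$

The function $(1-b)\Phi(u)-u\Phi'(u)$ vanishes at 1 and has derivative $-u^{1-b}(1-u)^{b-1}$. Hence

$$D\mathcal K_0r_T(t)=(1-b)P(X>T/t),\qquad\mathcal R\mathcal K_0r_T(s)=P(XQ>T/s).\tag{5.3}$$

*The remainder.* For the identity function, Lemma 2(c) gives $\mathcal K\,\mathrm{id}=1$ a.e. on $t>1/b$. The beta integral gives $\mathcal K_0\,\mathrm{id}=1$. Thus $\mathcal K_1r_T=\mathcal K_1\varphi$ a.e. on this range, where

$$\varphi(y)=\begin{cases}(y-T)_+,&\gamma>1,\\-\min(y,T),&\gamma<1.\end{cases}$$

With $\Lambda=\gamma t^{1+\gamma}$, we have

$$\mathcal K_1\varphi(t)=\gamma\int_0^1\varphi(tv)H_1(\Lambda q(v))\frac{dv}v.$$

Take $t_1=2/b$ if $T\ge2/b$, and any $t_1\in(1/b,s(T))$ otherwise. Since $\Lambda q(b)=(bt)^{1+\gamma}$, there is a compact interval $\mathcal N\subset(0,1)$ around $b$ on which $\Lambda q\ge\tau_0>1$ for all $t\ge t_1$.

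By Lemma 2, $|H_1|\le CH^*$, where

$$H^*(\tau)=\tau^{b-1}(1+\tau)^{b-1}+(\tau-1)^{-1/2}I(1<\tau<2).$$

Also $\tau|H_1'(\tau)|\le CH^*(\tau)$ for $\tau\ge\tau_0$.

Use a smooth partition of unity to split the integral into a piece supported in $\mathcal N$ and two pieces supported away from $b$. The first piece can be differentiated under the integral sign. In the other two, take $\tau=\Lambda q(v)$ as the variable of integration before differentiating. The Jacobian and the derivative of $v$ at fixed $\tau$ are given by

$$\frac{|dv|}v=\frac{1-v}{(1+\gamma)|v-b|}\frac{d\tau}\tau,\qquad t\frac{\partial v}{\partial t}=\frac{v(1-v)}{v-b}.$$

Thus $t\,\partial/\partial t$ multiplies both the Jacobian and $tv$ by bounded factors. It follows that $\mathcal K_1\varphi$ is locally absolutely continuous for $t\ge t_1$. The same argument applies to $\mathcal K_1\,\mathrm{id}$, so $\mathcal K_1r_T=\mathcal K_1\varphi$ throughout this range. We also obtain

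$$|D\mathcal K_1\varphi(t)|\le C\int_0^1\varphi^*(tv)H^*(\Lambda q(v))\frac{dv}v,\tag{5.4}$$

where $\varphi^*(y)=yI(y>T)$ if $\gamma>1$, and $\varphi^*(y)=\min(y,T)$ if $\gamma<1$.

We bound (5.4) for $t\ge\max(T,t_1)$.

- On $\mathcal N$, we have $H^*\le C\Lambda^{-\kappa}\le Ct^{-2}$. To the right of $\mathcal N$, we have $|dv|\le C\,d\tau/\Lambda$ and $\tau\le c\Lambda$. These two regions contribute at most $Ct^{-1}$ if $\gamma>1$ (when $\kappa<1$), and at most $CTt^{-1-\gamma}$ if $\gamma<1$ (when $\kappa>1$).

- To the left of $\mathcal N$, we have $dv/v\le C\,d\tau/\tau$. Also $tv$ is comparable to $T(\tau/\tau_T)^{1/\gamma}$, where $\tau_T=tT^\gamma>1$. The contribution is at most
$$CT\int_{\tau_T/C}^\infty(\tau/\tau_T)^{1/\gamma}H^*(\tau)\frac{d\tau}\tau\qquad\text{if }\gamma>1,$$
$$CT\int_0^\infty\min\{1,(\tau/\tau_T)^{1/\gamma}\}H^*(\tau)\frac{d\tau}\tau\qquad\text{if }\gamma<1.$$
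In the first case $\kappa>1/\gamma$, and in the second $\kappa<1/\gamma$. Both expressions are therefore at most $CT\tau_T^{-\kappa}=CT^{-1}(T/t)^\kappa$.

Together, these bounds give

$$|D\mathcal K_1r_T(t)|\le CT^{-\delta}(T/t)^\nu.\tag{5.5}$$

If $T<t<t_1$, then $\mathcal K_1r_T=-\mathcal K_0r_T$, so (5.5) holds there too after enlarging $C$. The stated inequality now follows from (5.3), (5.5) and Lemma 3(b).

Finally, on the logarithmic scale, $(1-b)F_T$ is the convolution of the bounded function $D\mathcal Kr_T$ with a probability density. It is therefore bounded and continuous. ∎

We now turn to the left half. The function $s(y)$ maps $(0,1)$ bijectively onto $(1/b,\infty)$, and on this interval $y\le Cs(y)^{-1/\gamma}$. To a bounded function $\chi$ vanishing on $[1,\infty)$ we associate $g$ by

$$\chi(y)=j(y)\,g(s(y)),\qquad j(y)=\frac{1-y^{1+\gamma}}{(1+\gamma y^{1+\gamma})^{1/2}},\qquad0<y<1.\tag{5.6}$$

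We put $g=0$ on $(0,1/b]$. Note that $0<j<1$.

LEMMA 5. *The function $g$ is locally integrable and $\mathcal K\chi=H*(g+Vg)$ a.e., where $V$ is a linear integral operator satisfying*

$$|Vg(s)|\le Cs^{-m}\int_{1/b}^su^{m-1/b}|g(u)|\frac{du}u\quad(s>1/b),\tag{5.7}$$

*and $Vg=0$ on $(0,1/b]$. If $g$ is bounded, then $Vg$ is continuous.*

Proof. Put $\epsilon=y/\xi(y)=\gamma y^{1+\gamma}$. As a function of $s=s(y)$, it satisfies $\epsilon(s)\le\min(\gamma,Cs^{-1/b})$. We have

$$\frac{t-y}{\xi(y)}=1+(1+\epsilon)\left(\frac ts-1\right),\qquad\gamma\frac{|dy|}y=\frac{1+\epsilon}{1-y^{1+\gamma}}\frac{ds}s.$$

The second identity shows that $g$ is locally integrable. By the first identity and Lemma 2(a),

$$H\!\left(\frac{t-y}{\xi(y)}\right)=(1+\epsilon)^{-1/2}\,[H(t/s)+f_\epsilon(t/s)],$$

where $f_\epsilon(\tau)=0$ for $\tau\le1$, and otherwise

$$f_\epsilon(\tau)=(\tau-1)^{1/2}\int_0^\epsilon G'((1+e)(\tau-1))\,de.$$

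On bounded ranges of $\tau>1$, this gives $|Df_\epsilon(\tau)|\le C\epsilon(\tau-1)^{-1/2}$. For large $\tau$, Lemma 2(b) shows that $f_\epsilon$ is a multiple of $\tau^{b-1}$ plus a remainder $O(\epsilon\tau^{-\kappa})$, whose derivative is $O(\epsilon\tau^{-\kappa-1})$. Since $D$ annihilates $\tau^{b-1}$, we conclude that $|Df_\epsilon|\le C\epsilon\,\omega$.

By Lemma 3, $f_\epsilon=H*\mathcal Rf_\epsilon$ and $|\mathcal Rf_\epsilon(\sigma)|\le C\epsilon\sigma^{-m}I(\sigma>1)$. The identity and (5.7) follow from Fubini's Theorem, with

$$Vg(s)=\int_{1/b}^\infty(\mathcal Rf_{\epsilon(u)})(s/u)\,g(u)\frac{du}u.$$

If $g$ is bounded, then so is $Z(t)=\int(Df_{\epsilon(u)})(t/u)g(u)\,du/u$. Hence $Vg(s)=EZ(sQ)/(1-b)$ is continuous. ∎

Proof of Theorem 2. By (5.7), the kernel of $V$ is bounded by $Cu^{-1/b}I(1/b<u<s)$ with respect to $du/u$. This bound has finite integral over $(1/b,\infty)$. Therefore $\|V^i\|\le C^i/i!$ in the supremum norm, and

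$$g=\sum_{i\ge0}(-V)^iF_T$$

solves $g+Vg=F_T$. The solution is bounded and continuous, and it vanishes for $s\le s(T)$. Its norm is bounded uniformly in $T\ge2/b$.

Define $\chi$ by (5.6), and put

$$\psi_T(y)=y-1-r_T(y)+\chi(y).$$

Lemmas 3–5 give $\mathcal K\chi=H*F_T=\mathcal Kr_T$. By Lemma 2(c), $E\psi_T(z_\lambda)=E(z_\lambda-1)=0$ for all $\lambda$. The function $\psi_T$ is bounded, is continuous on $(0,\infty)$, and equals $\min(y,T)-1$ for $y\ge T^*$.

Since $m<1/b$, (5.7) gives $|g(s)-F_T(s)|\le C\|g\|_\infty s^{-m}$. Combining this with Lemma 4, we get for $s>T$

$$|1-g(s)-P(XQ\le T/s)|\le C(T^{-\delta}+T^{-m})(T/s)^m,\tag{5.8}$$

with $C$ as in that Lemma. In particular $g(\infty)=1$, so $\psi_T(0+)=0$.

To prove uniqueness, let $\widetilde\chi$ be the difference of two bounded solutions, and let $\widetilde g$ be associated with it by (5.6). Lemma 2(c) gives $\mathcal K\widetilde\chi=0$ a.e. Lemmas 3(a) and 5 then give $\widetilde g=-V\widetilde g$. Now $\widetilde g$ is locally integrable and bounded at infinity, so (5.7) shows that it is essentially bounded. Thus $\widetilde g=(-V)^i\widetilde g\to0$. This proves (a).

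For (b), let $T\ge2/b$, $0<y<T^*$ and $s=s(y)>T$. By (5.1),

$$P(XQ\le T/s)\ge P(Q\le T/s)\ge(T/s)^m/C.$$

On the other hand, $y\le Cs^{-1/\gamma}\le CT^{-m}(T/s)^m$. By (5.8), there is $T_0$ such that $g(s)<1-y$ for all $T\ge T_0$ and all such $y$. Since $0<j<1$, it follows that $\chi(y)<1-y$, that is, $\psi_T(y)<0$.

The upper bound in (3.4) holds because $\chi$ is uniformly bounded and vanishes for $y\ge T_0^*$, where $T_0^*<1$. ∎

Proof of Theorem 4. Let $M$ be as in the proof of Theorem 3. Put $\mu=e^{-\Delta}$ and let $y_t\sim Tw_p(t,\sigma^2)$. Since $E\psi_T(y_\mu/\mu)=0$, differentiation within the exponential family gives

$$M(\Delta,\sigma^2)=\int_\mu^1\frac{E[\psi_T(y_t/\mu)(y_t-t)]}{\sigma^2t^p}\,dt.$$

Therefore, for fixed $\sigma^2$,

$$\lim_{\Delta\to0}M(\Delta,\sigma^2)/\Delta=E[\psi_T(y_1)(y_1-1)]/\sigma^2.$$

We also have $|M(\Delta,\sigma^2)|\le C|\Delta|$, with $C$ depending only on $p$ and $T$. There are three cases.

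- If $|\Delta|\le\min(1,\sigma)$, then (3.4) bounds the integrand by $C(\sigma^2+\sigma|\Delta|)/\sigma^2\le2C$.
- If $\sigma<|\Delta|\le1$, then $|M|\le CE|e^\Delta y_1-1|\le C'|\Delta|$.
- If $|\Delta|>1$, it is enough that $\psi_T$ is bounded.

By dominated convergence,

$$\nabla R(\beta)=-E[M(\mathbf x'(\beta_0-\beta),\sigma^2)\,w(\mathbf x'\beta)\,\mathbf x]=A(\beta-\beta_0)+o(\|\beta-\beta_0\|).$$

The matrix $A$ is positive definite by (3.4) and A1.

Theorem 5.23 of van der Vaart (1998) states that a consistent minimizer is asymptotically normal with the sandwich covariance under three conditions. The loss must be differentiable at $\beta_0$. It must be Lipschitz in $\beta$ with a square integrable constant. Finally, its expectation must have a non-singular second order expansion at $\beta_0$. We have just verified the last condition. The first two hold because the gradient of the loss is $-\psi_T(ye^{-\mathbf x'\beta})w(\mathbf x'\beta)\mathbf x$. Consistency was proved in Theorem 3. ∎
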